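# THE SUN–WOMERSLEY MERIT FUNCTION ON MATRIX BOXES AND A TWO-SIDED FISCHER–BURMEISTER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Womersley built a multiplier-free merit function $f$ for box constrained variational inequalities from two one-sided Fischer–Burmeister terms. Their formula makes sense on any order interval $[l,u]$ of a symmetric cone, such as the matrix box $0\preceq X\preceq I$. For matrices, however, the property of the individual terms on which their proof rests is false. We show that, on a bounded box with nonempty interior, $f$ is nevertheless a merit function for every mapping if and only if $u-l$ is central, which can always be arranged by scaling. The reason is a sharp trace inequality coupling the two bounds. For central $u-l$ we bound the natural residual by $f^{1/2}$ and $f^{1/4}$ terms with constants independent of the dimension. On every nonpolyhedral symmetric cone the exponent $1/4$ is optimal, and $f$ can have stationary points that are not solutions. The proof also produces a closed-form two-sided Fischer–Burmeister function for these boxes. It is equivalent to the natural residual and has a continuously differentiable squared norm. With it, the damped Gauss–Newton method converges locally superlinearly at any solution with positive definite Jacobian, without strict complementarity.

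**Key words.** variational inequality problems, matrix boxes, symmetric cones, merit functions, trace inequalities, error bounds

**AMS subject classifications.** 90C33, 90C22, 17C20, 15A45

## 1. Introduction.

Let $E$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, associative inner product $\langle\cdot,\cdot\rangle$, and cone of squares $K$. Write $a\preceq b$ if $b-a\in K$, and $a\prec b$ if $b-a\in\operatorname{int}K$. For $l\prec u$ consider the box

$$S=\{x\in E\mid l\preceq x\preceq u\}.$$

Given a continuously differentiable $F:E\to E$, the problem VIP$(l,u,F)$ asks for $x\in S$ with

$$\langle F(x),z-x\rangle\ge0\quad\text{for all } z\in S. \tag{1.1}$$

Ordinary boxes correspond to $K=\mathbb R^n_+$. For the symmetric matrices $\mathbb S^n$, with $a\circ b=(ab+ba)/2$, we get matrix boxes in the Löwner order. A *merit function* is a nonnegative function on $E$ whose zeros are the solutions of (1.1). These solutions are also the zeros of $r(x,F(x))$, where

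$$r(x,y):=x-\Pi_S(x-y)$$

is the natural residual and $\Pi_S$ is the projection onto $S$.

The Fischer–Burmeister function [8] is

$$\phi(a,b):=\sqrt{a^2+b^2}-a-b.$$

Let $[a]_+$ be the projection of $a$ onto $K$, and let $[a]_-:=[-a]_+$. For $K=\mathbb R^n_+$, Sun and Womersley [13] introduced

$$\psi(a,b):=\|[\phi(a,b)]_-\|^2+\|[a]_-\|^2,$$

$$f(x):=\tfrac12\big[\psi(x-l,F(x))+\psi(u-x,-F(x))\big]. \tag{1.2}$$

They proved that $f$ is a differentiable merit function comparable to $\|r\|^2$. On bounded boxes they also proved that its stationary points are solutions when $F$ is a $P_0$-function. Their argument starts from the equivalence

$$\psi(a,b)=0\iff a\succeq0,\quad \langle a,[b]_+\rangle=0. \tag{1.3}$$

Formula (1.2) is meaningful in every Euclidean Jordan algebra. We ask whether it still defines a merit function.

For a single bound the corresponding theory is well developed. The function $\phi$ was extended to matrices by Tseng [14], to second-order cones by Fukushima, Luo, and Tseng [9], and to symmetric cones by Gowda, Sznajder, and Tao [10]. Differentiability of related merit functions was studied in [11], semismoothness in [12], and equivalence with the natural residual in [2]; see also [5]. For two bounds there is the nested scalar function of Billups [3]. There is also the D-gap function [15], which applies to any closed convex set but is built from projections. We have found no study of (1.2) beyond the componentwise order.

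The following example suggests a negative answer.

**PROPOSITION 1.1.** *The equivalence* (1.3) *is false in $\mathbb S^2$.*

*Proof.* Take

$$a=\begin{pmatrix}6&6\\6&6\end{pmatrix},\quad b=\begin{pmatrix}-4&-1\\-1&1\end{pmatrix},\quad\text{so that}\quad \sqrt{a^2+b^2}=\begin{pmatrix}8&5\\5&7\end{pmatrix}. \tag{1.4}$$

Then $a\succeq0$ and $\phi(a,b)=\operatorname{diag}(6,0)$, so $\psi(a,b)=0$. But $b$ is indefinite, and the null vector $(1,-1)^T$ of $a$ is not an eigenvector of $b$. Hence $\langle a,[b]_+\rangle>0$. □

Thus either term of (1.2) can vanish without complementarity. Our main finding is that the two terms cannot do so together. Call $u-l$ *central* if it is a multiple of the unit on each simple ideal of $E$. In $\mathbb R^n$ this always holds, and in $\mathbb S^n$ it means $u-l=\lambda I$. Put

$$\Phi:=\phi(x-l,y),\qquad \tilde\Phi:=\phi(u-x,-y),$$

and define $\chi=\chi(x,y)$ by the uniquely solvable Lyapunov equation

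$$(u-l+\Phi+\tilde\Phi)\circ\chi=(x-l)\circ\tilde\Phi-(u-x)\circ\Phi. \tag{1.5}$$

For central $u-l$ we prove

$$\langle\Phi,\tilde\Phi\rangle\le-\tfrac12\|\chi\|^2\quad(x\in S),\qquad \tfrac37\|r\|\le\|\chi\|\le5\|r\|\quad(x\in E). \tag{1.6}$$

If $f(x)=0$, then $x\in S$ and $\Phi,\tilde\Phi\in K$ for $y=F(x)$. So $\langle\Phi,\tilde\Phi\rangle\ge0$, and (1.6) forces $r=0$. When $u=l+te$ and $t\to\infty$, the function $\chi$ tends to $-\phi(x-l,y)$. We therefore call it the two-sided Fischer–Burmeister function.

Section 2 collects preliminary facts and proves differentiability. Section 3 contains the trace inequality, and section 4 the error bounds. Section 5 identifies the boxes on which $f$ is a merit function, and section 6 treats its stationary points. Section 7 applies the damped Gauss–Newton method to $\chi$. Section 8 contains final remarks.

We write $L_az=a\circ z$, $P(a)=2L_a^2-L_{a^2}$, and $\rho(a,b)=\sqrt{a^2+b^2}$. A pair $(x,y)$ with $r(x,y)=0$ is a *solution pair*.

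## 2. Some preliminaries.

We use the following facts from [7]. The cone $K$ is self-dual, $P(a)K\subseteq K$ for all $a$, and $L_a$ is positive semidefinite for $a\succeq0$. Each $a$ can be written as $\sum a_ic_i$ in a Jordan frame, which gives an orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$. On $E_{ij}$,

$$L_a\ \text{ acts as }\ a_{ij}:=\tfrac12(a_i+a_j),\qquad P(a)\ \text{ acts as }\ a_ia_j.$$

The component of an element $z$ in $E_{ij}$ is denoted by $z^{ij}$. For an idempotent $c$, the eigenspaces of $L_c$ are $E_1(c)$, $E_{1/2}(c)$, and $E_0(c)$. For $a\succ0$ we have $L_a^{-1}=\int_0^\infty P(\exp(-ta/2))\,dt$, so $L_a^{-1}K\subseteq K$.

In a simple algebra every $E_{ij}$ is nonzero, and $K$ is polyhedral exactly when all simple ideals are one-dimensional. If $0\ne v\in E_{12}$, then $c_1,c_2,v$ span a subalgebra isomorphic to $\mathbb S^2$, on which the inner product is a multiple of the usual one. Our counterexamples are placed in such a subalgebra.

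**LEMMA 2.1.** *We have $\rho(a,b)\succeq\pm a$ and $\rho(a,b)\succeq\pm b$. If $s\succ0$ and $s^2\succeq a^2+b^2$, the operator*

$$(h,k)\mapsto L_s^{-1}(L_ah+L_bk) \tag{2.1}$$

*has norm at most $\sqrt2$. Consequently $\rho$ is Lipschitz continuous with constant $\sqrt2$.*

*Proof.* The derivative of the square root at $a\succ0$ is $\frac12L_{\sqrt a}^{-1}$, which preserves $K$. Hence the square root is order preserving, and the first claim follows. Comparing Peirce eigenvalues gives

$$L_a^2\le L_{a^2}\quad(a\in E),\qquad L_{s^2}\le2L_s^2\quad(s\succeq0). \tag{2.2}$$

So $L_a^2+L_b^2\le2L_s^2$, which bounds the adjoint of (2.1). Finally, (2.1) is the derivative of $s=\sqrt{a^2+b^2+\varepsilon^2e}$; let $\varepsilon\to0$. □

For matrices, this Lipschitz bound goes back to Araki and Yamagami [1].

Suppose $u-l$ is central, with value $\lambda_\nu$ on the $\nu$th simple ideal. Dividing the product on that ideal by $\lambda_\nu$ makes $u-l$ the unit. It changes none of $K$, the inner product, $\phi$, and $\chi$. So **in proofs about central boxes we take $l=0$ and $u=e$**. We then use the notation

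$$\begin{gathered}\tilde x=e-x,\quad s=\rho(x,y),\quad\tilde s=\rho(\tilde x,y),\quad g=s-y,\quad\tilde g=\tilde s+y,\\ m=s+\tilde s=g+\tilde g,\qquad \xi=L_m^{-1}g,\qquad\tilde\xi=L_m^{-1}\tilde g=e-\xi.\end{gathered} \tag{2.3}$$

Lemma 2.1 gives $g,\tilde g\succeq0$ and $m\succeq x+\tilde x=e$. Hence $\xi\in S$ and $\|L_m^{-1}\|\le1$ for all $x,y$. Since $\Phi=g-x$ and $\tilde\Phi=\tilde g-\tilde x$, equation (1.5) reads $m\circ\chi=m\circ x-g$. Thus

$$\chi=x-\xi. \tag{2.4}$$

Differentiating $m\circ\xi=s-y$ gives

$$m\circ d\xi=\tilde\xi\circ ds-\xi\circ d\tilde s-dy. \tag{2.5}$$

On any box, $(x,y)$ is a solution pair whenever

$$x\in S,\quad y=v-w,\quad v,w\in K,\quad\langle v,x-l\rangle=\langle w,u-x\rangle=0. \tag{2.6}$$

**LEMMA 2.2.** *Let $S=[0,e]$.*

(i) $\operatorname{dist}(x,S)^2=\|[x]_-\|^2+\|[\tilde x]_-\|^2$.

(ii) *At a solution pair, $x$ and $y$ share a Jordan frame, $\Phi\succeq0$, $\tilde\Phi\succeq0$, and $\chi=0$.*

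(iii) *The map $r$ is $1$-Lipschitz on $E\times E$, and $(x-r(x,y),\,y-r(x,y))$ is a solution pair.*

*Proof.* By (2.6), $\Pi_S$ clips the eigenvalues to $[0,1]$. This gives (i). It also shows that a solution pair is diagonal in a frame of $x-y$. In each coordinate one of three cases holds: $y_i=0$ and $0\le x_i\le1$; or $x_i=0<y_i$; or $x_i=1$ and $y_i<0$. Part (ii) follows by inspection.

For (iii), note that $2r=(x+y)-(2\Pi_S-I)(x-y)$ and that $2\Pi_S-I$ is nonexpansive. The last claim is immediate from the definition of $r$. □

**PROPOSITION 2.3.** *The function $\psi$ is continuously differentiable, and so is $f$ on every box. If $u-l$ is central, then $\|\chi\|^2$ is continuously differentiable.*

*Proof.* Both $\psi(x,y)$ and $\|\chi(x,y)\|^2$ have the form $H(x,y,s,\tilde s)$, where $H$ is continuously differentiable for $s+\tilde s\succ0$. The pairs $(\nabla_sH,\nabla_{\tilde s}H)$ are, respectively,

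$$(-2[\Phi]_-,\,0)\qquad\text{and}\qquad(-2\tilde\xi\circ L_m^{-1}\chi,\ 2\xi\circ L_m^{-1}\chi).$$

We claim that $\nabla_sH$ lies in the range of $L_s$. Write $\ker L_s=E_1(c)$. Then $\langle L_cx,x\rangle+\langle L_cy,y\rangle=\langle c,s^2\rangle=0$, so $x,y\in E_0(c)$. All elements in (2.3) therefore lie in the subalgebra $\mathbb Rc\oplus E_0(c)$. Their coefficients of $c$ are given by the scalar formulas at $(0,0)$, and those of $\Phi$ and $\chi$ vanish. Hence $\nabla_sH\in E_0(c)$, which is orthogonal to $\ker L_s$. Likewise $\nabla_{\tilde s}H$ lies in the range of $L_{\tilde s}$.

Now add $\varepsilon^2e$ under both square roots. Apart from continuous terms, the gradient of the smoothed function consists of $L_xL_s^{-1}\nabla_sH$, $L_yL_s^{-1}\nabla_sH$, and their analogues for $\tilde s$. Let $(x,y,\varepsilon)\to(x_0,y_0,0)$ with $\varepsilon>0$, and write the limit of $\nabla_sH$ as $L_{s_0}z$. By Lemma 2.1,

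$$L_xL_s^{-1}\nabla_sH=L_xz+L_xL_s^{-1}(\nabla_sH-L_sz)\to L_{x_0}z.$$

The other terms converge in the same way. Thus the smoothed gradients converge locally uniformly as $\varepsilon\to0$, which proves the result. □

## 3. A trace inequality.

We first derive two identities, valid for all $x,y\in E$.

**LEMMA 3.1.** *In the notation* (2.3),

$$\|\chi\|^2=\langle g,\tilde g\rangle-\langle\xi,\tilde\xi\rangle, \tag{3.1}$$

$$-\langle\Phi,\tilde\Phi\rangle=\langle m-e,\,g\circ\tilde g\rangle+\langle m-e,\,x\circ\tilde x\rangle. \tag{3.2}$$

*Proof.* Put

$$z=x-\tilde x,\quad\delta=s-\tilde s,\quad\gamma=g-\tilde g=\delta-2y,\quad\zeta=\xi-\tilde\xi.$$

Since $s^2-\tilde s^2=x^2-\tilde x^2=z$, we have

$$m\circ\delta=z,\qquad m\circ\zeta=\gamma. \tag{3.3}$$

Also $m^2+\delta^2=2s^2+2\tilde s^2=e+z^2+(\delta-\gamma)^2$. Therefore

$$4\,g\circ\tilde g=m^2-\gamma^2=e+z^2-2\,\delta\circ\gamma. \tag{3.4}$$

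By (3.3), $\langle z,\zeta\rangle=\langle\delta,\gamma\rangle$. Pairing (3.4) with $e$ now gives

$$4\|\chi\|^2=\|z-\zeta\|^2=4\langle g,\tilde g\rangle-\|e\|^2+\|\zeta\|^2,$$

which is (3.1).

Next, $\Phi+\tilde\Phi=m-e$ and $\Phi-\tilde\Phi=\gamma-z$. Using (3.4) and then (3.3),

$$\begin{aligned}-4\langle\Phi,\tilde\Phi\rangle&=\|\gamma-z\|^2-\|m-e\|^2\\&=2\langle m-e,e\rangle-2\langle z-\delta,\gamma\rangle=\langle m-e,\,2e-2\,\delta\circ\gamma\rangle.\end{aligned}$$

Since $4\,x\circ\tilde x=e-z^2$, another use of (3.4) gives (3.2). □

For scalars, the first term on the right of (3.2) is obviously nonnegative. For matrices, $g\circ\tilde g$ need not be semidefinite. What saves the argument is that the weight $m-e$ is a function of $g+\tilde g$.

Write $m=\sum m_ic_i$, so that $m_i\ge1$, and put

$$q=P(m^{-1/2})g,\qquad\tilde q=P(m^{-1/2})\tilde g=e-q,\qquad\kappa=\tfrac12(m-m^{-1})\succeq0.$$

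Then $0\preceq q\preceq e$, so $q\circ\tilde q\succeq0$. Hence the numbers

$$D_i=\langle c_i,q\circ\tilde q\rangle,\qquad C_{ij}=(m_i-m_j)^2\|q^{ij}\|^2$$

are nonnegative.

**LEMMA 3.2.** *For all $x,y\in E$,*

$$\langle m-e,g\circ\tilde g\rangle=\sum_im_i^2(m_i-1)D_i+\sum_{i<j}\Big(m_{ij}-\frac12\Big)C_{ij}, \tag{3.5}$$

$$\|\chi\|^2=\sum_i(m_i^2-1)D_i+\sum_{i<j}\Big(\frac12-\frac1{4m_{ij}^2}\Big)C_{ij}, \tag{3.6}$$

$$\langle\kappa,\xi\circ\tilde\xi\rangle=\sum_i\kappa_iD_i+\sum_{i<j}\frac{\kappa_{ij}}{4m_{ij}^2}\,C_{ij}. \tag{3.7}$$

*Proof.* Let $T$ act on each $E_{ij}$ as a scalar $\tau(i,j)$, and let $w=\sum\tau(i,i)c_i$. The operator $T-L_w$ vanishes on each $E_{ii}$, and $\tilde q^{ij}=-q^{ij}$ for $i<j$. Hence

$$\langle Tq,\tilde q\rangle=\sum_i\tau(i,i)D_i+\sum_{i<j}\Big(\frac{\tau(i,i)+\tau(j,j)}2-\tau(i,j)\Big)\|q^{ij}\|^2.$$

We have $g^{ij}=\sqrt{m_im_j}\,q^{ij}$ and $\xi^{ij}=g^{ij}/m_{ij}$, and the same relations hold with tildes. By (3.1), the three left sides therefore equal $\langle Tq,\tilde q\rangle$ with $\tau(i,j)$ given, respectively, by

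$$(m_{ij}-1)m_im_j,\qquad m_im_j(1-m_{ij}^{-2}),\qquad\kappa_{ij}m_im_jm_{ij}^{-2}.$$

Substitute these and use $m_{ij}^2-m_im_j=\frac14(m_i-m_j)^2$. □

**THEOREM 3.3.** *Suppose that $u-l$ is central. For all $x\in S$ and $y\in E$,*

$$\langle\phi(x-l,y),\,\phi(u-x,-y)\rangle\le-\tfrac12\|\chi(x,y)\|^2.$$

*The constant $\frac12$ is best possible.*

*Proof.* Since $m_i\ge1$, each coefficient in (3.6) is at most twice the corresponding coefficient in (3.5). For $x\in S$ we have $x\circ\tilde x\succeq0$, so the last term of (3.2) is nonnegative. This proves the inequality. For $x=e$ and $y=te$ with $t>0$, all $m_i$ are equal, and

$$-\langle\Phi,\tilde\Phi\rangle/\|\chi\|^2=m_1^2/(m_1+1)\to\tfrac12\quad\text{as } t\downarrow0.\qquad\square$$

## 4. Error bounds.

We now compare $\chi$ and $f$ with the natural residual.

**THEOREM 4.1.** *Suppose that $u-l$ is central. For all $x,y\in E$,*

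$$\tfrac37\|r(x,y)\|\le\|\chi(x,y)\|\le5\|r(x,y)\|.$$

*Proof.* For the first inequality we compare $(x,y)$ with $(\xi,\bar y)$, where

$$\bar y=\kappa\circ(\tilde\xi-\xi)=v-w,\qquad v=P(\tilde\xi)\kappa\succeq0,\quad w=P(\xi)\kappa\succeq0.$$

Let $p=\Pi_S(\xi-\bar y)$. Since $\xi,p\in S$,

$$\|r(\xi,\bar y)\|^2\le\langle\bar y,\xi-p\rangle\le\langle v,\xi\rangle+\langle w,\tilde\xi\rangle=\langle\kappa,\xi\circ\tilde\xi\rangle.$$

Now $\kappa_i\le\frac12(m_i^2-1)$ and $\kappa_{ij}\le m_{ij}-1\le\frac14m_{ij}^2$. Comparing (3.7) with (3.6) gives

$$\|r(\xi,\bar y)\|^2\le\tfrac12\|\chi\|^2. \tag{4.1}$$

By (3.3), $2y=\delta-\gamma=L_m^{-1}(\zeta+2\chi)-L_m\zeta$. Also $2\bar y=(L_{m^{-1}}-L_m)\zeta$. Thus

$$y-\bar y=L_m^{-1}\chi+\tfrac12(L_m^{-1}-L_{m^{-1}})\zeta=L_m^{-1}\chi-\sum_{i<j}\frac{(m_i-m_j)^2}{4m_{ij}^2\sqrt{m_im_j}}\,q^{ij}.$$

We have $|m_i-m_j|\le2(m_{ij}-1)\le\frac12m_{ij}^2$. So the last sum has squared norm at most $\frac1{64}\sum C_{ij}$, which by (3.6) is at most $\frac1{16}\|\chi\|^2$. Hence $\|y-\bar y\|\le\frac54\|\chi\|$. From (2.4), (4.1), and Lemma 2.2(iii),

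$$\|r(x,y)\|\le\Big(\frac1{\sqrt2}+\frac{\sqrt{41}}4\Big)\|\chi\|\le\frac73\|\chi\|.$$

For the second inequality, let $r=r(x,y)$, and let the subscript $0$ refer to the solution pair $(x-r,y-r)$. Then $\xi_0=x_0$, and subtracting $m_0\circ x_0=g_0$ from $m\circ\xi=g$ gives

$$m\circ(\xi-x_0)=\tilde x_0\circ(s-s_0)-x_0\circ(\tilde s-\tilde s_0)-r.$$

By Lemma 2.1,

$$\|s-s_0\|\le2\|r\|,\qquad\|\tilde s-\tilde s_0\|\le2\|r\|. \tag{4.2}$$

Since $L_{x_0}^2+L_{\tilde x_0}^2\le I$, it follows that $\|\xi-x_0\|\le(2\sqrt2+1)\|r\|$. Therefore $\|\chi\|\le(2\sqrt2+2)\|r\|$. □

**THEOREM 4.2.** *Suppose that $u-l$ is central. Let $x\in E$ and $\omega=\sqrt{2f(x)}$. Then*

$$\tfrac16\,\omega\le\|r(x,F(x))\|\le\omega+11\sqrt{\omega\,\|F(x)\|}. \tag{4.3}$$

*Proof.* Put $y=F(x)$, $d=\operatorname{dist}(x,S)$, and $\eta=(\|[\Phi]_-\|^2+\|[\tilde\Phi]_-\|^2)^{1/2}$. Then $\omega^2=\eta^2+d^2$.

At the solution pair $(x-r,y-r)$ both Fischer–Burmeister terms lie in $K$. By (4.2), $\Phi$ and $\tilde\Phi$ are within $4\|r\|$ of them. Since $d\le\|r\|$, we get $\omega^2\le33\|r\|^2$.

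For the upper bound, let $p=\Pi_S(x)$, and let the subscript $p$ refer to the pair $(p,y)$. The function $\phi$ is $(1+\sqrt2)$-Lipschitz in each argument, so

$$\eta_p\le\eta+(2+\sqrt2)d\le3.6\,\omega.$$

Moreover, $\|y\|^2=\|s_p-p\|^2+2\langle s_p-p,p\rangle\ge\|s_p-p\|^2$. Hence $\|\Phi_p\|\le2\|y\|$, and similarly $\|\tilde\Phi_p\|\le2\|y\|$. Consequently

$$-\langle\Phi_p,\tilde\Phi_p\rangle\le\langle[\Phi_p]_-,[\tilde\Phi_p]_+\rangle+\langle[\Phi_p]_+,[\tilde\Phi_p]_-\rangle\le2\sqrt2\,\eta_p\|y\|.$$

Theorems 3.3 and 4.1 give

$$\|r(p,y)\|^2\le\tfrac{98}9\cdot2\sqrt2\cdot3.6\,\omega\|y\|\le121\,\omega\|y\|.$$

Finally, $\|r(x,y)\|\le d+\|r(p,y)\|$. □

If $F$ is strongly monotone and Lipschitz continuous, the distance to the solution is at most a constant times $\|r(x,F(x))\|$ [6, Theorem 2.3.3]. Both theorems then give global error bounds.

For ordinary boxes the square root term in (4.3) can be replaced by a multiple of $\omega$ [13, Lemma 3.1]. For all other symmetric cones it cannot.

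**PROPOSITION 4.3.** *Suppose that $K$ is not polyhedral and $u-l$ is central. There are a mapping $F(x)=x-z$, with solution $x^*$, and points $x\in S\setminus\{x^*\}$ tending to $x^*$ along which*

$$f(x)=O(\|r(x,F(x))\|^4).$$

*Proof.* In a copy of $\mathbb S^2$ take $z=\operatorname{diag}(-1,2)$. Then $x^*=\operatorname{diag}(0,1)$ and $r(x,F(x))=x-x^*$. Let $x$ be a rank-one projection at a small distance $t>0$ from $x^*$.

Since $F(x)$ has trace zero, $F(x)=\beta(I-2p)$, where $\beta=1+O(t)$ and $p=x^*+O(t)$ is a rank-one projection. Put $\lambda=1+\beta-\sqrt{1+\beta^2}$. Then

$$\Phi=2\beta p-\lambda x,\qquad\tilde\Phi=2\beta(I-p)-\lambda(I-x).$$

Both matrices have trace $2\beta-\lambda\to\sqrt2$ and determinant $-\beta\lambda\operatorname{tr}\big((p-x)^2\big)=O(t^2)$. Their negative parts are therefore $O(t^2)$. □

## 5. The merit property.

We can now answer the question raised in the introduction.

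**THEOREM 5.1.** *The function* (1.2) *is a merit function for VIP$(l,u,F)$ for every $F$ if and only if $u-l$ is central. In that case its level sets are bounded.*

*Proof.* Sufficiency follows from (4.3), and boundedness from $2f(x)\ge\operatorname{dist}(x,S)^2$.

Suppose $u-l$ is not central. Then it has a frame with eigenvalues $w_1\ne w_2$ and $E_{12}\ne0$. In the corresponding copy of $\mathbb S^2$ write

$$\operatorname{diag}(w_1,w_2)=pp^T+qq^T,\qquad p,q=\big(\sqrt{w_1/2},\,\pm\sqrt{w_2/2}\big)^T.$$

The vectors $p$ and $q$ are independent and not orthogonal. Choose unit vectors $v\perp p$ and $w\perp q$, and set

$$x=l+pp^T,\qquad y_t=vv^T-t\,ww^T.$$

By (2.6), $(x,y_t)$ is a solution pair for every $t\ge0$.

At $t=0$ we have $\phi(pp^T,y_0)=0$, and $s=pp^T+vv^T$ is positive definite in $\mathbb S^2$. Hence

$$\frac d{dt}\phi(pp^T,y_t)\Big|_{t=0}=L_s^{-1}(pp^T\circ ww^T).$$

In the basis $(p/\|p\|,v)$ both coordinates of $w$ are nonzero. This matrix therefore has zero $(2,2)$ entry and nonzero $(1,2)$ entry, so it is indefinite. For small $t>0$ and $F\equiv y_t$, the function $f$ is thus positive at the solution $x$. □

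Every box can be made central. With $T=P((u-l)^{1/2})$, the substitution $x=l+Tz$ turns (1.1) into a problem on $[0,e]$ for the mapping $z\mapsto TF(l+Tz)$. Some such dependence on the box is unavoidable, whatever function is used in place of $\psi$.

**PROPOSITION 5.2.** *If $K$ is not polyhedral, no function $\psi:E\times E\to[0,\infty)$ makes* (1.2) *a merit function for all $l\prec u$ and all constant $F$.*

*Proof.* In a copy of $\mathbb S^2$ let

$$N_\pm=\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},\qquad y=2c_2-N_-=N_+-2c_1,$$

and put $c=e-c_1-c_2$. By (2.6), $(x,y)$ is a solution pair when $(x-l,u-x)$ is either $(c_1,N_++c)$ or $(N_-,c_2+c)$. So such a $\psi$ would satisfy $\psi(c_1,y)=\psi(e-c_1,-y)=0$. Then $c_1$ would minimize $\langle y,\cdot\rangle$ on $[0,e]$. But $\operatorname{tr}(yc_1)=-1$, whereas $y$ has the eigenvalue $-\sqrt2$. □

## 6. Stationary point conditions.

Although the defect in Proposition 1.1 does not affect the zeros of $f$, it does affect its stationary points.

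**THEOREM 6.1.** *Suppose that $u-l$ is central. All stationary points of $f$ are solutions, for every monotone $F$, if and only if $K$ is polyhedral. Otherwise there is a counterexample in which $F$ is the gradient of a strongly convex quadratic function.*

*Proof.* The polyhedral case is [13, Theorem 4.2] for bounded boxes. Suppose $K$ is not polyhedral, and put

$$\Psi(x,y)=\tfrac12[\psi(x,y)+\psi(e-x,-y)],\qquad H(x,y)=\tfrac12\|[\phi(x,y)]_-\|^2.$$

With $a,b$ from (1.4), set $x=b/2$ and $y_t=a/2+t[x]_-$ for $t\ge0$. Let $\eta(t)=H(x,y_t)$, so that $\eta(0)=0$.

First we show that $\eta(t)>0$ for large $t$. In an eigenbasis of $x$,

$$x=\begin{pmatrix}\beta_1&0\\0&-\beta_2\end{pmatrix},\qquad y_t=\begin{pmatrix}\alpha&\tau\\\tau&\lambda\end{pmatrix}.$$

Here $\alpha,\beta_1,\beta_2>0$ and $\tau$ are fixed, while $\lambda\to\infty$. For large $t$ we have $x+y_t\succ0$ in $\mathbb S^2$, and

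$$\det(x+y_t)^2-\det(x^2+y_t^2)=2\alpha\beta_1\lambda^2+O(\lambda)>0.$$

This excludes $\rho(x,y_t)\succeq x+y_t$.

Since $x\preceq e$ and $y_t\succeq0$, the second term of $\Psi$ takes its minimum value $0$ at $(x,y_t)$, so its gradient vanishes there. Also, $\|\nabla_xH\|$ and $\|\nabla_yH\|$ are at most $(1+\sqrt2)\sqrt{2H}$. Therefore

$$\langle\nabla_x\Psi,\nabla_y\Psi\rangle=\langle\nabla_xH-[x]_-,\nabla_yH\rangle\le12\,\eta(t)-\eta'(t).$$

If the left side were nonnegative for all $t$, Gronwall's inequality would give $\eta\equiv0$. So it is negative for some $t$. For that $t$ there is a symmetric positive definite operator $M$ with $M\nabla_y\Psi=-\nabla_x\Psi$. Taking $F(z)=y_t+M(z-x)$ gives $\nabla f(x)=0$, although $x\notin S$. □

## 7. Nonsingularity and a damped Gauss–Newton method.

In this section $u-l$ is central. Put

$$G(x)=\chi(x,F(x)),\qquad\theta(x)=\tfrac12\|G(x)\|^2.$$

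By Proposition 2.3 and Theorem 4.1, $\theta$ is a continuously differentiable merit function. Its level sets are bounded because of (2.4). We show that the local convergence theory of [13] holds for $\theta$.

The pairs with $s,\tilde s\succ0$ are dense. At such pairs $\chi$ is smooth, and its derivative is bounded by (2.5) and Lemma 2.1. Let $\mathcal J(x,y)$ be the set of limits of $\chi'(x_\nu,y_\nu)$ along sequences of such pairs tending to $(x,y)$. These sets are nonempty and uniformly bounded, and $\mathcal J$ has a closed graph.

The next lemma is a uniform version of a monotonicity argument used by Tseng [14].

**LEMMA 7.1.** *If $\rho(a_\nu,b_\nu)\succ0$ and $\phi'(a_\nu,b_\nu)(h,k)\to0$, then $\langle h,k\rangle\le0$.*

*Proof.* We omit the index $\nu$. Let $s=\sqrt{a^2+b^2+\varepsilon^2e}$, and choose $\varepsilon=\varepsilon_\nu>0$ so small that

$$w:=L_s^{-1}(L_ah+L_bk)-h-k\to0.$$

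Put $A=s-a\succ0$, $B=s-b\succ0$, and $C=A+B$. Then $2A\circ B=(s-a-b)^2+\varepsilon^2e\succ0$.

Let $W=P(A^{-1/2})B\succ0$. The fundamental formula [7] gives $P(A+tB)=P(A^{1/2})P(e+tW)P(A^{1/2})$. Differentiating at $t=0$, we obtain

$$L_AL_B+L_BL_A=L_{A\circ B}+P(A^{1/2})L_WP(A^{1/2})\ge0.$$

With $\eta=L_C^{-1}L_sw$ we have $z:=L_A(h+\eta)=-L_B(k+\eta)$. Hence

$$\langle h+\eta,k+\eta\rangle=-\langle z,(L_AL_B)^{-1}z\rangle\le0.$$

Finally, $4s^2=(C+a+b)^2\preceq3C^2+\frac32(a+b)^2\preceq3C^2+3s^2$. By (2.2), $L_s^2\le6L_C^2$, so $\|\eta\|\le\sqrt6\|w\|\to0$. □

**PROPOSITION 7.2.** *If $(x,y)$ is a solution pair, $J\in\mathcal J(x,y)$, and $J(h,k)=0$, then $\langle h,k\rangle\le0$.*

*Proof.* Pass to a subsequence along which the derivatives of $s$ and $\tilde s$ converge, with limits $R$ and $\tilde R$. Then

$$L_sR(h,k)=L_xh+L_yk,\qquad L_{\tilde s}\tilde R(h,k)=-L_{\tilde x}h+L_yk \tag{7.1}$$

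for all $(h,k)$. Since $\xi=x$, equation (2.5) shows that $J(h,k)=0$ means

$$L_mh+k=L_{\tilde x}R(h,k)-L_x\tilde R(h,k). \tag{7.2}$$

Use a common frame of $x$ and $y$. We split the Peirce spaces into three groups and show that each contributes nonpositively to $\langle h,k\rangle$.

*Case 1. $s_{ij}>0$ and $\tilde s_{ij}>0$.* Equations (7.1) and (7.2) give

$$\alpha h^{ij}+\beta k^{ij}=0, \tag{7.3}$$

where

$$\alpha=m_{ij}\Big(1-\frac{x_{ij}\tilde x_{ij}}{s_{ij}\tilde s_{ij}}\Big)\ge0,\qquad\beta=\tilde x_{ij}\Big(1-\frac{y_{ij}}{s_{ij}}\Big)+x_{ij}\Big(1+\frac{y_{ij}}{\tilde s_{ij}}\Big)\ge0.$$

If $\alpha=0$, then $y_i=y_j=0$ and $\beta=1$. Thus $(\alpha,\beta)\ne0$, and $\langle h^{ij},k^{ij}\rangle\le0$.

*Case 2. $s_{ij}=0$.* These spaces make up $\ker L_s=E_1(c)$, and $x,y\in E_0(c)$. Let $h_1,k_1$ be the components of $h,k$ in $E_1(c)$. By (7.2), the component of $R(h,k)$ in $E_1(c)$ is $h_1+k_1$. We show that the other components of $(h,k)$ do not contribute to it.

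First consider directions in $E_0(c)$. Let $c_\nu\to c$ be the spectral idempotent of $s_\nu$ for the eigenvalues tending to zero. Since $E_1(c_\nu)\circ E_0(c_\nu)=0$, formula (2.1) shows that $\rho'(x_\nu,y_\nu)$ maps $E_0(c_\nu)\times E_0(c_\nu)$ into $E_1(c_\nu)^\perp$. So $R$ maps $E_0(c)\times E_0(c)$ into $E_1(c)^\perp$.

Next let $v\in E_{ij}\subseteq E_{1/2}(c)$. The derivation $D=2(L_cL_v-L_vL_c)$ acts as $L_v$ on $E_0(c)$. Both $\chi$ and $\rho$ commute with the automorphisms $\exp(tD)$. Differentiating and passing to the limit gives

$$J(x_{ij}v,\,y_{ij}v)=D\chi=0,\qquad R(x_{ij}v,\,y_{ij}v)=Ds=s_{ij}v.$$

This space $E_{ij}$ falls under Case 1, and $(x_{ij},y_{ij})\ne0$. Hence every solution of (7.3) has the form $(x_{ij}v,y_{ij}v)$, and so $R(h^{ij},k^{ij})\perp E_1(c)$.

By (7.1), $R(h_1,k_1)\in E_1(c)$. We conclude that $R(h_1,k_1)=h_1+k_1$, that is, $\phi'(x_\nu,y_\nu)(h_1,k_1)\to0$. Lemma 7.1 gives $\langle h_1,k_1\rangle\le0$.

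*Case 3. $\tilde s_{ij}=0$.* Apply Case 2 after the substitution $(x,y)\mapsto(e-x,-y)$, which changes the sign of $\chi$. □

The method of [13, section 6] now takes the following form.

*Step 0.* Fix $x^0\in E$, $p_1,p_2>0$, $\tau\in(0,1)$, and $\sigma\in(0,\frac12)$. Set $k=0$.

*Step 1.* Stop if $\nabla\theta(x^k)=0$.

*Step 2.* Take $J_k\in\mathcal J(x^k,F(x^k))$, define $V_kh=J_k(h,F'(x^k)h)$, and solve
$$\big(V_k^*V_k+p_1\|G(x^k)\|^{p_2}I\big)d^k=-\nabla\theta(x^k).$$

*Step 3.* Take the largest $t\in\{1,\tau,\tau^2,\dots\}$ with $\theta(x^k+td^k)\le\theta(x^k)+\sigma t\langle\nabla\theta(x^k),d^k\rangle$. Set $x^{k+1}=x^k+td^k$, increase $k$, and return to Step 1.

**THEOREM 7.3.** *Let $u-l$ be central, and let $x^*$ be a solution with $\langle h,F'(x^*)h\rangle>0$ for all $h\ne0$. If some iterate is sufficiently close to $x^*$, the method either stops at $x^*$ or converges to $x^*$ Q-superlinearly.*

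*Proof.* By Proposition 7.2, every operator $V$ allowed in Step 2 at $x^*$ is nonsingular. By compactness, the operators allowed near $x^*$ have uniformly bounded inverses. Continuity of the gradient of $\|\chi\|^2$ gives $\nabla\theta(x)=V^*G(x)$.

The map $\chi$ is locally Lipschitz and semialgebraic, and such maps are semismooth [4]. Therefore

$$G(x)=V(x-x^*)+o(\|x-x^*\|).$$

It follows that $x+d-x^*=o(\|x-x^*\|)$. Hence $\theta(x+d)=o(\theta(x))$ and $\langle\nabla\theta(x),d\rangle=-(2+o(1))\theta(x)$. Since $\sigma<\frac12$, the unit step is accepted near $x^*$, and the result follows. □

## 8. Final remarks.

The results also cover the spectral norm ball $\{X\in\mathbb R^{p\times q}\mid\|X\|_2\le1\}$. The dilation $X\mapsto\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ carries the projection onto this ball to the projection onto $[-I,I]$. Applying (1.2) or (1.5) to the dilations of $X$ and $F(X)$ therefore gives differentiable merit functions for that constraint.

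We have not decided whether every stationary point of $\theta$ is a solution when $F$ is monotone and $K$ is not polyhedral, so Theorem 7.3 is only local. For ordinary boxes the answer is positive. In one dimension $\chi^2=(1-m^{-2})g\tilde g$, and wherever $\chi\ne0$,

$$\partial_x\chi\ge1-\frac1m>0,\qquad\partial_y\chi=\frac{g\tilde g}{ms\tilde s}>0.$$

The usual argument for $P_0$-functions then applies. We have not tested the method numerically.
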